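# Dummy Points, Connection Graphs and the Accuracy of Fused Point Process Intensity Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Point process likelihoods are fitted with the help of dummy points, and adding dummy points is usually thought to cost only computing time. In the fused intensity estimator of Yin and Sang (2021), the dummy points are also vertices of the graph that carries the penalty. We determine how their number affects the accuracy of this estimator. Suppose there are about $n$ events and $N$ dummy points in a planar window. On a $K$-nearest neighbor graph with $K\ge\log^2(n+N)$, the worst-case risk over piecewise constant intensities, under the best possible tuning, is of exact order $\min\{1,\sqrt{(n+N)K}/\min(n,N)\}$. The best choice is therefore $N\asymp n$. Once $NK\gg n^2$, each fitted coefficient surface is constant outside a vanishing fraction of the points, whatever the tuning parameter. On the minimum spanning tree, the risk is of exact order $n^{-2/5}$ for every $N\ge n$. This improves on the rate $n^{-1/3}$ given by the general theory for trees, and it shows that the two graphs exchange ranks at $NK\asymp n^{6/5}$. The analysis of the tree relies on critical continuum percolation.

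**Keywords:** Continuum percolation, Dummy points, Graph fused lasso, Infill asymptotics, Minimum spanning tree.

## 1. Introduction

Maps of crimes, accidents and species sightings often show rates that change abruptly from one neighborhood to the next. To recover such maps, Yin and Sang (2021) proposed a varying coefficient log-linear intensity model (SVCI). They pool the events with the dummy points used to approximate the likelihood, connect the pooled points by a graph, and apply a fused lasso penalty along its edges.

Our question comes from a detail of their simulations. With 1600 events and 900, 1600, 3600 or 6400 dummy points, the errors of the logistic fit are 0.164, 0.153, 0.151 and 0.167 (their Table 3). The error also rises when the graph has many edges (their Figure A2). In a parametric model the first effect would be unexpected, because further dummy points only refine a numerical integral (Warton and Shepherd, 2010; Baddeley et al., 2014). Can too many dummy points damage the fused estimator in a way that no tuning repairs? If so, does this happen on every graph?

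Existing theory does not answer these questions. The error bound of Yin and Sang concerns expanding domains, and they leave infill asymptotics open. In regression with $n$ observations in the plane, the fused lasso has risk $n^{-1/2}$ up to logarithms on grids (Hütter and Rigollet, 2016) and on nearest neighbor graphs (Padilla et al., 2020). Minimum spanning trees were used for spatial fusion by Li and Sang (2019). On any connected graph, Padilla et al. (2018) obtain the rate $(t/n)^{2/3}$ for a signal of graph total variation $t$. This is $n^{-1/3}$ at the scale $t\asymp\sqrt n$ of a jump along a curve. None of these regression problems has dummy points.

Two other lines of work are closer to ours. Bassett and Sharpnack (2019) show that fused density estimates on networks degenerate into spikes when the penalty is too weak. In semi-supervised learning, graph Laplacian methods degenerate into a constant with spikes when labels are too rare (Slepčev and Thorpe, 2019; Calder et al., 2020). Our collapse result is an analogue of the latter phenomenon.

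We find the order of the risk as a function of the numbers of events, dummy points and neighbors. For nearest neighbor graphs, the result supports the empirical advice of Yin and Sang to use about as many dummy points as events. The minimum spanning tree, which gives their least accurate logistic fits, is not harmed by additional dummy points. All lower bounds allow the tuning parameter to be chosen with knowledge of both the data and the truth, so they apply to BIC and to every other selection rule.

Section 2 describes the model and the estimator. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2. Preliminaries

### 2.1. Events and Dummy Points

Let $D=[0,1]^2$. The events $X$ form a Poisson process on $D$ with intensity $\rho(u)=ne^{b(u)}$. The dummy points $Y$ form an independent Poisson process with constant intensity $N$. Write $V=X\cup Y=\{u_i\}$, and let $\Delta_i$ indicate that $u_i$ is an event.

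### 2.2. Connection Graphs

We consider the planar graphs on $V$ used by Yin and Sang.

- The $K$-NN graph joins two points if either is among the $K$ nearest neighbors of the other.
- The $r$-NN graph joins points within distance $r$. We parametrize it by $r=\sqrt{K/(n+N)}$ and call both of these graphs *neighbor graphs*.
- The *trimmed Delaunay graph* keeps the Delaunay edges of length at most $r$.
- The MST is the Euclidean minimum spanning tree.

For a graph with edge set $E$, put $\mathrm{TV}(g)=\sum_{\{i,j\}\in E}|g_i-g_j|$. Let $\mathrm{cut}(S,S')$ count the edges between disjoint sets $S$ and $S'$, and put $\mathrm{cut}(S)=\mathrm{cut}(S,V\setminus S)$.

### 2.3. Penalized Composite Likelihoods

Given covariates $z_1\equiv1,z_2,\dots$, the SVCI estimator minimizes

$$
\sum_{i\in V}\{\phi_i(t_i)-\Delta_it_i\}+\lambda\sum_k\mathrm{TV}(\beta_k),\qquad t_i=\sum_k z_k(u_i)\beta_k(u_i). \tag{1}
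$$

The Poisson version has $\phi_i(t)=v_ie^t$, with quadrature weights $v_i>0$. The logistic version has $\phi_i(t)=\log(N+e^t)$.

## 3. Theoretical Analysis

### 3.1. Notation and Assumptions

We use the following notation.

- $m=\min(n,N)$, $M=n+N$ and $\tau=\sqrt{MK}/m$.
- For the intercept-only logistic fit $\hat\beta$, the loss is
$$
\mathcal L(\lambda)=\frac1{|V|}\sum_{i\in V}\min\big\{1,\,|\hat\beta(u_i)-\log\rho(u_i)|^2\big\}.
$$
The truncation prevents a few spikes from dominating the loss. We set $\mathcal L=1$ if (1) has no minimizer.
- The risk under oracle tuning is $\mathcal R=\sup_b\mathbb E\inf_{\lambda>0}\mathcal L(\lambda)$, where $b$ ranges over the class in Assumption 1.
- Positive constants $c,C$ may change from line to line. They, and the constants in $\asymp$, depend only on the number $L$ below. We always take $m$ larger than a suitable constant.

**Assumption 1.** We have $|b|\le1$, and $b$ is locally constant outside a closed set $\Gamma\supset\partial D$. For all $t>0$, the area of $\{u\in D:\mathrm{dist}(u,\Gamma)\le t\}$ is at most $Lt$. Here $L\ge8$ is fixed.

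Assumption 1 describes clustered intensities whose cluster boundaries have bounded length.

**Assumption 2.** $C_0\log M\le K\le M/C_0$ for a sufficiently large absolute constant $C_0$.

Assumption 2 makes the neighbor graphs connected with high probability. They then have $|E|\asymp MK$ edges.

### 3.2. Neighbor Graphs

The first result covers the full varying coefficient model and both likelihoods.

**Theorem 1.** *Suppose $|z_k|\le Z$ for all $k$.*

*(a) Take any point configuration, any graph, any $\lambda>0$ and any minimizer of (1). Every set $S$ of the form $\{u\in Y:\hat\beta_k(u)>t\}$ or $\{u\in Y:\hat\beta_k(u)<t\}$ satisfies*
$$
\mathrm{cut}(S,Y\setminus S)\le(1+Z)\,\mathrm{cut}(X,Y).
$$

*(b) Suppose $b\le1$ and $N\ge n$, and use a neighbor graph under Assumption 2. With probability at least $1-C/n$, the following holds for all $\lambda>0$ and all minimizers. Each $\hat\beta_k$ takes a single value on the dummy points, apart from a fraction of at most*
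$$
CZ^2\Big(\frac nN+\frac{n^2}{NK}\Big).
$$

The fraction tends to zero whenever $NK/n^2\to\infty$. Since $\lambda$ does not appear in (a), weakening the penalty cannot bring the clusters back. The next theorem measures the damage before this point is reached.

**Theorem 2.** *For a neighbor graph under Assumptions 1 and 2,*
$$
c\min(1,\tau)\le\mathcal R\le C\Big(\tau+\frac{\log M}{\sqrt m}\Big).
$$
*The upper bound is attained at a deterministic $\lambda\asymp K^{-1}\{1+\log M/(\tau\sqrt m)\}$. For the trimmed Delaunay graph with $K=C_0\log M$, both bounds hold up to fixed powers of $\log M$.*

The quantity $\tau$ can be understood as follows when $N\ge n$. An event splits off from its neighbors unless $\lambda\gtrsim1/K$. A boundary of unit length cuts about $K\sqrt{MK}$ edges, so its penalty is then at least of order $\sqrt{MK}$. A hot strip of width $w$ has only about $nw$ events to offset this penalty. Strips much narrower than $\tau$ are therefore lost.

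### 3.3. Minimum Spanning Trees

**Theorem 3.** *For the MST under Assumption 1, and for every ratio $N/n$,*
$$
c\,m^{-2/5}\le\mathcal R\le C\,m^{-2/5}.
$$
*The upper bound is attained at $\lambda=m^{1/5}$.*

The tree behaves differently because a boundary that is allowed to move by a distance $s$ needs to cut only $O(1/s)$ tree edges, however many vertices there are. The rate comes from balancing $\lambda^{-2}+s+\lambda/(ms)$.

Theorems 2 and 3 give the following comparison.

**Corollary 1.** *Let $m\to\infty$ under Assumptions 1 and 2.*

*(i) On a neighbor graph, $\mathcal R\to0$ if and only if $\sqrt{nK}\ll N\ll n^2/K$.*

*(ii) If also $K\ge\log^2M$, then $\mathcal R\asymp\min(1,\tau)$ on a neighbor graph. For given $n$ and $K$, this is smallest at $N\asymp n$.*

*(iii) The ratio of the neighbor graph risk to the MST risk tends to $0$ if $MK\ll m^{6/5}$, and to $\infty$ if $MK\gg m^{6/5}$.*

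For (i), the two conditions together say that $\tau\to0$. They also force $M\le m^2$, so $\log M/\sqrt m\to0$. Parts (ii) and (iii) follow by substitution.

## 4. Conclusion

In the SVCI estimator, the number of dummy points acts as a smoothing parameter. On a neighbor graph with $N\ge n$, it imposes a resolution limit $\sqrt{|E|}/n$, which can be computed before fitting. Extra dummy points and extra neighbors do harm through this same quantity. The MST has the rate $n^{-2/5}$ in place of roughly $n^{-1/2}$, and it keeps that rate for all $N\ge n$.

Our results concern orders of magnitude. They agree qualitatively with the simulations of Yin and Sang, but they do not predict the constants there or cover a fixed small $K$. The exact rates are for the intercept-only logistic fit. With covariates, or with the Poisson likelihood, we have proved only Theorem 1. Extending Theorem 3 to smoothly varying intensities would need a new argument, since our proof uses the homogeneity of the pooled process within clusters.

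## Appendix

### A1. Proof of Theorem 1

For a minimizer of (1), put $\mu_i=\phi_i'(\hat t_i)>0$. The subgradient conditions give, for each $k$, numbers $\sigma_{ij}=-\sigma_{ji}\in[-1,1]$ such that

$$
\sum_i z_k(u_i)(\Delta_i-\mu_i)g_i=\lambda\sum_{\{i,j\}\in E}\sigma_{ij}(g_i-g_j)\quad\text{for all }g. \tag{A1}
$$

Moreover, $\sigma_{ij}=1$ whenever $\hat\beta_k(u_i)>\hat\beta_k(u_j)$.

We compare neighbor graphs with a grid, as in Padilla et al. (2020).

**Lemma 1.** *Suppose the pooled intensity is at most $eM$ and that of $Y$ is at least $M/(2e)$. Under Assumption 2, $D$ can be divided into square cells of side $h\asymp\sqrt{K/M}$ so that, with probability at least $1-M^{-2}$:*

*(i) each cell contains at least $cK$ points of $Y$ and at most $CK$ points of $V$;*

*(ii) any two vertices in equal or side-adjacent cells are joined in the neighbor graph;*

*(iii) all degrees are at most $CK$, and all edges have length at most $Ah\le1/10$, where $A\ge6$ is an absolute constant.*

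*Proof.* Take $1/h=\lceil1/(c_0r)\rceil$ with $c_0$ small. For $C_0$ large, Chernoff bounds place all the counts in (i) between $Mh^2/(4e)$ and $2eMh^2$ with the stated probability.

A disc of radius $\sqrt5h\le r$ meets at most 49 cells, so it holds at most $K$ vertices when $c_0$ is small. This gives (ii). For a large constant $A$, we have $Ah\ge r$, and every disc of radius $Ah$ centered in $D$ holds more than $K$ vertices. This gives (iii), with $Ah\le1/10$ following from $K\le M/C_0$. ∎

**Proof of Theorem 1.** Taking $k=1$ and $g=1_Y$ in (A1) gives

$$
\sum_{i\in Y}\mu_i\le\lambda\,\mathrm{cut}(X,Y). \tag{A2}
$$

Now take $g=1_S$. On the edges from $S$ to $Y\setminus S$, the $\sigma_{ij}$ are all $1$ or all $-1$. Hence
$$
\lambda\,\mathrm{cut}(S,Y\setminus S)\le\lambda\,\mathrm{cut}(S,X)+Z\sum_{i\in Y}\mu_i,
$$
and (a) follows from (A2).

For (b), work on the event of Lemma 1 with $|X|\le4n$. By (a), $W:=\mathrm{cut}(S,Y\setminus S)\le CZKn$. Color a cell black if at least half of its dummy points lie in $S$, and white otherwise.

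By Lemma 1, at most $CW/K$ dummy points disagree with the color of their cell. Also, at most $CW/K^2$ adjacent pairs of cells have different colors. The isoperimetric inequality on the square grid then shows that one color has at most $CW^2/K^4$ cells. Thus
$$
\min(|S|,|Y\setminus S|)\le C(W/K+W^2/K^3)\le CZ^2(n+n^2/K).
$$
Apply this to both level sets at a median $t$ of $\hat\beta_k$ on $Y$, and divide by $|Y|\ge cN$. ∎

### A2. Proof of Theorem 2

From now on the fit is the intercept-only logistic one. It exists and is unique when the graph is connected and both labels occur. Let $\hat\theta_i=\hat\beta(u_i)-\log N$ and $\theta_i=\log\{\rho(u_i)/N\}$ be the fitted and true log odds.

If $N<n$, we exchange the names of $X$ and $Y$ and the two labels. This changes the signs of $\hat\theta$ and $\theta$ and preserves the loss. So in all cases $X$ has intensity of order $m$, and $Y$ has intensity at least $M/(2e)$.

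Let $\hat p_i$ and $p_i$ be the probabilities with log odds $\hat\theta_i$ and $\theta_i$, so that $\mu_i=\hat p_i$ in (A1). Put $q=m/M$ and $\varepsilon=\Delta-p$. Given $V$, the labels are independent Bernoulli$(p_i)$ variables, with $p_i\asymp q$ and $p_i\le3/4$.

**Lemma 2.** *Let $d_i=\min(1,|\hat\theta_i-\theta_i|)$. Then*

$$
cq\,d_i\le|\hat p_i-p_i|\le d_i,\qquad p_i-\hat p_i\le Cq\,d_i. \tag{A3}
$$

*For any vector $g$, the difference $v=\hat p-g$ satisfies*

$$
\|v\|^2\le\langle\Delta-g,v\rangle-\lambda\mathrm{TV}(v)+2\lambda\mathrm{TV}(g). \tag{A4}
$$

*Proof.* The logistic function is increasing and takes values in $(0,1)$. Its derivative is at most $1$, and is of order $q$ on $[\theta_i-1,\theta_i+1]$. This gives (A3).

Since $\hat p$ and $\hat\theta$ are ordered alike, (A1) gives $\langle\Delta-\hat p,\hat p\rangle=\lambda\mathrm{TV}(\hat p)$ and $\langle\Delta-\hat p,g\rangle\le\lambda\mathrm{TV}(g)$. Subtract, and use $\mathrm{TV}(\hat p)\ge\mathrm{TV}(v)-\mathrm{TV}(g)$. ∎

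This passage from the likelihood to least squares appears for chains in Dümbgen and Kovac (2009).

**Upper bound.** Work on the event of Lemma 1 and take $v=\hat p-p$. Let $v_Q$ be the mean of $v$ in cell $Q$, and let $\bar v$ be the average of the $v_Q$. For an oriented edge $f=(Q,Q')$ of the grid of cells, put $\nabla_fv=v_Q-v_{Q'}$. Lemma 1 gives

$$
\sum_Q\sum_{i\in Q}|v_i-v_Q|\le\frac{C\,\mathrm{TV}(v)}K,\qquad \sum_f|\nabla_fv|\le\frac{C\,\mathrm{TV}(v)}{K^2}, \tag{A5}
$$

and also $|\bar v|\le C\|v\|/\sqrt M$.

Join $Q$ to a uniformly random cell by a self-avoiding grid path that stays within $2h$ of the segment between their centers. Let $\varphi_f(Q)$ be the expected signed use of $f$ by this path. Then
$$
v_Q-\bar v=\sum_f\varphi_f(Q)\nabla_fv .
$$
An edge at distance $jh$ from $Q$ is used only if the target lies in a sector of angle $C/(1+j)$. Hence $|\varphi_f(Q)|\le C/(1+j)$ and $\sum_Q\varphi_f(Q)^2\le C\log M$. This is a flow version of the grid estimate of Hütter and Rigollet (2016).

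Given $V$, the sum $F_f=\sum_Q\varphi_f(Q)\sum_{i\in Q}\varepsilon_i$ has variance at most $CqK\log M$. Bernstein's inequality and a union bound give $\max_f|F_f|\le C(1+\sqrt{qK})\log M$ with probability at least $1-M^{-2}$. By (A5), on this event,
$$
\langle\varepsilon,v\rangle\le\lambda\mathrm{TV}(v)+\frac{C|\sum_i\varepsilon_i|}{\sqrt M}\|v\|\qquad\text{for }\lambda=\frac CK\Big(1+\frac{\log M}{\tau\sqrt m}\Big).
$$
Then (A4) with $g=p$ yields $\|v\|^2\le4\lambda\mathrm{TV}(p)+C(\sum_i\varepsilon_i)^2/M$.

An edge contributes to $\mathrm{TV}(p)$ only if it meets $\Gamma$. So $\mathrm{TV}(p)$ is at most $CqK$ times the number of vertices within $Ah$ of $\Gamma$, and this number has mean at most $CMh$. By (A3), including the exceptional events,
$$
\mathbb E\mathcal L(\lambda)\le\frac{C(\lambda qKMh+q)}{Mq^2}+\frac Cm\le C\Big(\tau+\frac{\log M}{\sqrt m}\Big).
$$

**Lower bound.** Let $\kappa$ and $\eta$ be small constants, chosen below, and put
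$$
w=\max\{Ah,\min(\kappa\tau,1/10)\}.
$$
Let $H$ be the strip of half-width $w$ around the vertical midline of $D$. Take $b=\pm1_H$, with the sign chosen so that $\theta=\theta^0+1_H$ for a constant $\theta^0$. Assumption 1 holds.

Let $\psi$ equal $1$ within $2w$ of the midline and decrease linearly to $0$ at distance $3w$. With probability at least $1/2$, the conclusions of Lemma 1 hold together with
$$
|X|\le Cm,\qquad|X\cap\operatorname{supp}\psi|\le Cmw,\qquad\Big|\sum_{i\in H}\varepsilon_i\Big|\le C\sqrt{Mw}.
$$
We show that on this event $\mathcal L(\lambda)>\eta w$ for every $\lambda$.

*Case 1: $\lambda\le c_1/K$.* By (A2), $\sum_Y\hat p_i\le Cc_1m$. A vertex with $d_i<1$ has $\hat p_i\ge cq$, so at most $Cc_1M$ points of $Y$ have $d_i<1$. Fixing $c_1$ small gives $\mathcal L\ge c$.

*Case 2: $\lambda>c_1/K$.* Suppose that $\mathcal L\le\eta w$, and let $S=\{\hat\theta>\theta^0+1/2\}$. Call a vertex *wrong* if it lies in exactly one of $S$ and $H$. Wrong vertices have $d_i\ge1/2$, so there are at most $C\eta Mw$ of them.

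Color a cell black if at least half of its vertices lie in $S$, and white otherwise. Each row has at least $w/(2h)$ cells inside $H$, and as many inside $\{\psi=1\}\setminus H$. If the first group has no black cell, or the second has no white cell, the row contains at least $cKw/h$ wrong vertices. This can happen in at most a fraction $C\eta$ of the rows.

Each remaining row has a black cell adjacent to a white cell in $\{\psi=1\}$. This region therefore contains at least $cK^2/h\asymp KMh$ edges leaving $S$.

Apply (A1) with $g=\psi1_S$. An edge leaving $S$ at $i$ contributes $\psi(u_i)\ge0$ to the sum on the right. An edge inside $S$ contributes at least $-Ah/w$, and it contributes zero unless it has a wrong endpoint. For small $\eta$ we obtain

$$
\langle\Delta-\hat p,g\rangle\ge\lambda(cKMh-C\eta KMh)\ge c_2Mh, \tag{A6}
$$

where $c_2$ does not depend on $\kappa$ or $\eta$.

If $w\le\kappa\tau$, the left side of (A6) is at most $|X\cap\operatorname{supp}\psi|\le C\kappa Mh$. This is a contradiction for small $\kappa$.

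Otherwise $w=Ah$. Since $g=1_H$ except at wrong vertices, (A3) and the Cauchy–Schwarz inequality bound the left side of (A6) by
$$
\sum_{i\in H}\varepsilon_i+\sum_{i\in H}d_i+C\eta Mw\le C\sqrt{Mh}+C\sqrt\eta\,Mh .
$$
This is a contradiction for small $\eta$ and large $m$. Hence $\mathcal R\ge\eta w/2\ge c\min(1,\tau)$.

**Delaunay graph.** Parts (i) and (iii) of Lemma 1 still hold. Any two vertices are joined by a Delaunay path inside the closed disc having them as a diameter (Dobkin et al., 1990). So vertices in equal or adjacent cells are joined in the trimmed graph by a path that stays within $3h$ of both.

Consequently (A5) holds with an extra factor $CK^2$. Multiplying $\lambda$ by this factor proves the upper bound.

In the lower bound, each remaining row supplies one edge leaving $S$ with $\psi\ge1/2$ at its ends, and each edge serves a bounded number of rows. Taking $\kappa$ and $\sqrt\eta$ to be small multiples of $K^{-2}$, we obtain (A6) with $c_2\asymp K^{-2}$ and the same two contradictions. ∎

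### A3. Proof of Theorem 3

Put $s=m^{-2/5}$ and $\lambda_0=m^{1/5}$, so that $s=\lambda_0^{-2}$ and $ms^2=\lambda_0$. Except with probability $Ce^{-cm}$, both labels occur and $|V|\asymp M$. We first prove two lemmas. The first controls the noise on any connected graph.

**Lemma 3.** *Condition on $V$ with $|V|\asymp M$, and let $32\le\lambda\le m^{1/3}$. There is a random vector $a$ such that $\mathbb E\|a\|^2\le Cqm/\lambda^2$ and $\langle\varepsilon-a,v\rangle\le\lambda\mathrm{TV}(v)$ for all $v$.*

*Proof.* Order the vertices by depth-first search. Then $\sum_i|v_{i+1}-v_i|\le2\mathrm{TV}(v)$ (Padilla et al., 2018, Lemma 1). Split the list into blocks with lengths between $\ell=\lceil\lambda^2/q\rceil$ and $2\ell$.

Within a block, bisect all pieces repeatedly, as evenly as possible. Stop at the first level $j^*$ at which the partial sums of $\varepsilon$ within every piece are at most $\lambda/4$ in absolute value. Pieces of length at most $\lambda/4$ always pass this test, so the final pieces have length of order $\ell2^{-j^*}$.

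Let $a$ be the mean of $\varepsilon$ on each final piece. The partial sums of $\varepsilon-a$ vanish at the ends of pieces and are bounded by $\lambda/2$. Summation by parts gives the required inequality.

Consider independent centered terms bounded by $1$, with total variance at most $\nu$. For $x\ge8$, the maximal form of Bennett's inequality bounds the probability that some partial sum exceeds $x$ in absolute value by
$$
2(1+x/\nu)^{-x/2}\le2\{1+x^2/(8\nu)\}^{-4}.
$$
At level $j$, a piece that can fail the test has $\nu\le C\lambda^22^{-j}$. Taking $x=\lambda/4$ gives $\mathbb P(j^*>j)\le C2^j2^{-4j}$, and so $\mathbb E4^{j^*}\le C$. A block contributes at most $Cq4^{j^*}$ to $\|a\|^2$, and there are at most $Cm/\lambda^2$ blocks. ∎

The second lemma is a form of the crossing estimates of Aizenman et al. (1999), from whom we take the idea of controlling the tree by critical percolation. We give a proof because we need the configuration outside a homogeneous region to be arbitrary. Tree paths are viewed as polygonal curves, and $B(x,t)$ is an open disc.

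**Lemma 4.** *(a) Suppose the pooled intensity is constant on $B(x,10s)\subset D$. There is a set of MST edges, determined by $V$ and of expected size at most $C$, such that every tree path visiting both $B(x,s)$ and the complement of $B(x,10s)$ uses one of them.*

*(b) Suppose the pooled intensity is constant on the annulus $B(x,6s)\setminus B(x,s)\subset D$. There is an event of probability at least $c$, determined by the points in the annulus, on which any two vertices of $B(x,s)$ are joined by a tree path inside $B(x,5s)$.*

*Proof.* Translate $x$ to the origin. Rescale so that the constant intensity is critical for the percolation of closed discs of radius $1/2$. We keep the letter $s$ for the rescaled length, which is at least $cm^{1/10}$.

Call the union of these discs around $V$ *occupied*, and its complement *vacant*. Two vertices within distance $1$ form a *link*. The connected components under links are *islands*.

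At criticality, a large rectangle of fixed aspect ratio has an occupied crossing in a given direction with probability in $[c,1-c]$ (Ahlberg et al., 2018, Theorem 1.1(ii)). By planar duality, the same holds for vacant crossings.

It follows that $k$ vacant crossings at mutual distances greater than $1$ occur with probability at most $(1-c)^k$. The same bound holds for $k$ vertex-disjoint crossing paths of links. Indeed, on a fine enough mesh such crossings are certified by disjoint families of empty squares, or of nonempty squares, respectively. Apply the inequality of van den Berg and Kesten (1985), and use Fatou's lemma as the mesh tends to zero.

We use four standard properties of the MST. The first three are in Gilbert and Pollak (1968), and the last follows from Kruskal's algorithm.

1. Degrees are at most $6$.
2. The open disc with an edge as diameter contains no vertex.
3. The rhombi with angles $60^\circ$ and $120^\circ$ having the edges as long diagonals have disjoint interiors.
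4. Each island spans a subtree made of links.

By property 2, the vertex nearest to any point of an edge is an endpoint of that edge. This has the following consequence.

$(*)$ If an edge passes through a point $y$ within $1/2$ of a vertex $u$, then one of its endpoints is within $1/2$ of $y$ and belongs to the island of $u$.

*Part (a).* Any path in question crosses, in the short direction, the rectangle $R=[-4s,4s]\times[s,4s]$ or one of its three rotations by right angles about the origin. It suffices to treat $R$. Let $R_1$ and $R_3$ be its bottom and top thirds.

*Step 1: barriers.* Work inside $R_1$, and let $U_0$ be its left side. Let $A_j$ be the union of $U_j$ with the components of the occupied part of $R_1$ that meet $U_j$. Let $U_{j+1}$ be the closed $2$-neighborhood of $A_j$ in $R_1$. Let $J_1$ be the first $j$ for which $A_j$ meets the right side.

For $j<J_1$ and small $\delta>0$, the relatively open set $\{y\in R_1:0<\mathrm{dist}(y,A_j)<\delta\}$ is vacant and separates the left side from the right side. It therefore contains a vertical crossing. For different $j$, these sets are at least $2-\delta$ apart. Hence $\mathbb P(J_1\ge k)\le(1-c)^k$.

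By construction, $R_1$ has a left–right crossing $\gamma_1$ made of at most $J_1+1$ occupied pieces and at most $J_1$ segments of length at most $2$. Define $J_3$ and $\gamma_3$ in $R_3$ in the same way.

*Step 2: islands along the barriers.* Select every tree edge longer than $1$ that meets one of the segments. The rhombus of such an edge has area at least $c$ within distance $1$ of the meeting point. By property 3, at most $C$ edges are selected per segment.

Let $\mathcal I_1$ consist of the islands whose discs cover the occupied pieces of $\gamma_1$, together with the islands having a vertex within $1/2$ of its segments. Distinct islands are more than $1$ apart, so $|\mathcal I_1|\le C(J_1+1)$. Define $\mathcal I_3$ likewise.

A tree path crossing $R$ vertically meets both barriers during that crossing. Suppose it uses no selected edge. By $(*)$ and the definition of $\mathcal I_1$, it has a vertex $u$ in an island of $\mathcal I_1$, within $1/2$ of its meeting point with $\gamma_1$. It has a corresponding vertex $u'$ in an island of $\mathcal I_3$.

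*Step 3: different islands.* Distinct islands span disjoint subtrees. So for each pair of distinct islands from $\mathcal I_1$ and $\mathcal I_3$, a single edge separates them in the tree. Select one such edge per pair. This adds at most $C(J_1+1)(J_3+1)$ edges.

*Step 4: the same island.* If $u$ and $u'$ lie in the same island, the path between them consists of links. It stays in $[-5s,5s]\times[0,5s]$ and joins a vertex below height $9s/4$ to one above height $11s/4$.

Every such path of links crosses $[-5s,5s]\times[9s/4,11s/4]$ vertically. The largest number of vertex-disjoint ones therefore has a geometric tail. By Menger's theorem, a set of that many vertices meets all of them. Select the tree edges at these vertices, at most six for each.

Every tree path crossing $R$ vertically now uses a selected edge. The geometric tails show that the expected number of selected edges is at most $C$.

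*Part (b).* By the crossing bounds and the FKG inequality, there is an occupied circuit around the origin in $\{2s<|y|<3s\}$ with probability at least $c$. Independently, there is a vacant circuit around the origin in $\{4s<|y|<5s\}$ with probability at least $c$.

When both exist, the island $I$ of the occupied circuit lies in $B(0,5s)$. Take a tree path between two vertices of $B(0,s)$. If it misses the occupied circuit, it stays in $B(0,3s)$. Otherwise, by $(*)$, its first and last edges meeting the circuit each have an endpoint in $I$. The vertices between these endpoints lie in $I$ by property 4, and all its other vertices lie in $B(0,3s)$. ∎

**Upper bound.** Choose a maximal $s$-separated subset of $\{u\in D:\mathrm{dist}(u,\Gamma)=10s\}$. The discs of radius $s/2$ around its points are disjoint and lie within $11s$ of $\Gamma$. By Assumption 1, it has at most $C/s$ points. Apply Lemma 4(a) at each of them and delete the resulting edges. The expected number deleted is at most $C/s$.

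Call a vertex *far* if its distance from $\Gamma$ exceeds $10s$. A tree path between far vertices with different values of $p$ must meet $\Gamma$. It therefore visits one of the discs $B(x,s)$ and the complement of $B(x,10s)$, and so it uses a deleted edge.

On each remaining component, let $g$ be the common value of $p$ at its far vertices, or $0$ if there are none. Then
$$
\mathbb E\|p-g\|^2\le Cq^2Ms,\qquad\mathbb E\,\mathrm{TV}(g)\le Cq/s .
$$
At $\lambda=\lambda_0$, Lemma 3 and (A4) give
$$
\|\hat p-g\|^2\le\|a+p-g\|^2+4\lambda_0\mathrm{TV}(g).
$$
By (A3),
$$
\mathbb E\mathcal L(\lambda_0)\le C\Big(\frac1{\lambda_0^2}+s+\frac{\lambda_0}{ms}\Big)\le Cm^{-2/5}.
$$

**Lower bound.** Place centers at $x_j=(12js-6s,1/2)$ for $1\le j\le\lfloor1/(12s)\rfloor$, and let $H=\bigcup_jB(x_j,s/2)$. Take $b=\pm1_H$ so that $\theta=\theta^0+1_H$. The $t$-neighborhood of the circles has area at most $4t$ in $D$, so Assumption 1 holds.

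*Large $\lambda$.* The annuli of Lemma 4(b) around the $x_j$ are disjoint, and $Ms^2\ge m^{1/5}$. By Chernoff bounds and Markov's inequality, the following hold together with probability at least $3/4$.

- The event of Lemma 4(b) occurs at $c/s$ or more of the centers.
- Every disc $B(x_j,s/2)$ and every ring $B(x_j,s)\setminus B(x_j,s/2)$ contains a number of vertices of order $Ms^2$.
- The vector $a$ of Lemma 3, constructed for $\lambda_0$, satisfies $\|a\|^2\le Cqms$.

Suppose that $\mathcal L(\lambda)\le\eta s$, and define $S$ and the wrong vertices as in Section A2. There are at most $C\eta Ms$ wrong vertices. So $|S|\le CMs$, and at most $C\eta/s$ of the discs and rings consist entirely of wrong vertices.

For small $\eta$, at least $c/s$ of the disjoint discs $B(x_j,5s)$ therefore contain a tree path from $S$ to its complement. Hence $\mathrm{cut}(S)\ge c/s$. On the other hand, (A1) and Lemma 3 give
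$$
\lambda\,\mathrm{cut}(S)=\sum_{i\in S}(\Delta_i-\hat p_i)\le Cq|S|+\|a\|\,|S|^{1/2}+\lambda_0\,\mathrm{cut}(S)\le Cms+\lambda_0\,\mathrm{cut}(S).
$$
Thus $\lambda\le\lambda_0+Cms^2\le\Lambda\lambda_0$ for a constant $\Lambda$. On this event, $\mathcal L(\lambda)>\eta s$ for all $\lambda>\Lambda\lambda_0$.

*Small $\lambda$.* Let $\ell=\lceil\Lambda'\lambda_0^2/q\rceil$, where $\Lambda'$ is a large constant. Partition the tree into subtrees with between $\ell$ and $7\ell$ vertices, much as in Padilla et al. (2018). To do so, root the tree, repeatedly remove a minimal branch with at least $\ell$ vertices, and attach the remainder to the last branch removed.

There are $J\asymp m/\lambda_0^2$ pieces, joined by $J-1$ edges. So at least half of the pieces $P$ have $\mathrm{cut}(P)\le3$.

Given $V$, the sums $\sum_{i\in P}\varepsilon_i$ are independent. For $\Lambda'$ large, each has standard deviation at least $4\Lambda\lambda_0$. By the Berry–Esseen theorem, each is below $-4\Lambda\lambda_0$ with probability at least $1/10$. Hence, with probability at least $3/4$, at least $J/30$ pieces have such a sum and also satisfy $\mathrm{cut}(P)\le3$.

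For each of these pieces and every $\lambda\le\Lambda\lambda_0$, (A1) and (A3) give
$$
Cq\sum_{i\in P}d_i\ge\sum_{i\in P}(p_i-\hat p_i)=\sum_{i\in P}(\Delta_i-\hat p_i)-\sum_{i\in P}\varepsilon_i\ge-3\lambda+4\Lambda\lambda_0\ge\Lambda\lambda_0 .
$$
By the Cauchy–Schwarz inequality, $\sum_{i\in P}d_i^2\ge c/q$. Summing over these pieces gives $\mathcal L(\lambda)\ge cJ/(qM)\ge cs$.

Both events hold together with probability at least $1/2$, and then $\inf_\lambda\mathcal L(\lambda)\ge cm^{-2/5}$. ∎
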